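\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\e}{\epsilon}
\newcommand{\ot}{\overline{\theta}}
\newcommand{\R}{\mathbb{R}}
\newenvironment{proof}{\noindent\textbf{Proof\ }}{\hspace*{\fill}$\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{A Short Proof of the Phase Error Estimate in\\ Data-Driven Time-Frequency Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Hou and Shi that one
step of their nonlinear matching pursuit recovers a phase function of a
well-separated signal up to an error of the order of the separation factor.
The idea is to continue each component by its tangent tone and to
differentiate with respect to the point of tangency. The resulting identity
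treats all components alike. It gives an explicit constant and, unlike the
original argument, needs no upper bound on the ratios of the instantaneous
frequencies. The printed statement has one inverted ratio and leaves the
amplitude bounds implicit. We show by examples that the corresponding
corrections are necessary.
\end{abstract}

\section{Introduction}

Many measured signals are sums of a few oscillations whose amplitudes and
frequencies drift in time. A fixed basis spreads such an oscillation over
many coefficients. This has led to methods that adapt to the data, such as
the Empirical Mode Decomposition \cite{Huang98} and the synchrosqueezed
wavelet transform \cite{DLW11}.

Hou and Shi \cite{HS} proposed to compute a sparse decomposition
$f=\sum_k a_k\cos\theta_k$ by a nonlinear matching pursuit. Each step takes
the current guess for a phase function as a new coordinate, demodulates and
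filters the signal in that coordinate, and corrects the guess. Their main
theorem \cite[Theorem 6.1]{HS} concerns data with separation factor $\e$.
It says that if the guessed frequency is roughly right, then one step brings
the phase error down to $O(\e)$.

The proof in \cite{HS} begins with a Taylor estimate and a real form of it.
It then expands products of cosines, estimates the sum and difference phases
for the unwanted components, does so again for the wanted component, and
appeals to a parallel computation for the sine coefficient. The constant it
produces grows like $R^2$, where $R$ is the largest ratio of an
instantaneous frequency to the guessed one. The hypotheses do not bound $R$,
so a further argument would be needed for fast components.

We replace these steps by one identity, formula (\ref{identity}) below,
which is applied in the same way to every component. Its remainder is still
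an oscillatory integral. Integration by parts therefore gains one power of
the frequency against $a_k'$ and two against $\theta_k''$, and these are the
powers that occur in the definition of scale separation. Our lemma has a
proof of about the same length as the Taylor estimate. The saving comes
afterwards: $R$ never appears, and it only remains to see which frequency
lies in the pass band. The proof uses calculus and elementary properties of
the Fourier transform, and no result from \cite{HS}.

We point out that the theorem is false if it is read literally. It is
printed with a condition on the ratio of the guessed frequency to the true
one, while its proof uses that condition for the reciprocal ratio. We assume
the condition used in the proof. It covers the printed range except for a
short interval, at every point of which the conclusion can fail. We also
spell out what is implicit in \cite{HS}: the filter has a finite second
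moment, the constant depends on the amplitudes, and a branch of the
arctangent has to be chosen.

The plan of the paper is the following. Section 2 recalls the phase update
and the earlier estimates. Section 3 contains the theorem and its complete
proof. Section 4 tests the hypotheses on examples, and Section 5 concludes.

\section{Brief review of the phase update and the existing estimates}

\subsection{The phase update}

We write $\widehat\phi(\xi)=\int_\R\phi(s)e^{-i\xi s}\,ds$. Let $\phi$ be a
real low-pass filter, and let $\ot=\theta_{k_0}^n$ be the current
approximation of the phase $\theta_{k_0}$. The step analyzed in \cite{HS}
computes two real functions $a,b$ and a new phase by
\begin{gather}
a(t)-ib(t)=2\int_\R f(\tau)\,e^{-i\ot(\tau)}\,
\phi\big(\ot(\tau)-\ot(t)\big)\,\ot'(\tau)\,d\tau ,\label{ab}\\
\theta_{k_0}^{n+1}=\ot-\arctan(b/a).\label{update}
\end{gather}
A branch of $\arctan(b/a)$ is a real function $\beta$ with
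$a\sin\beta=b\cos\beta$. If we set
\begin{equation}\label{Z}
Z=e^{i\ot}(a-ib),
\end{equation}
then (\ref{update}) says that $\theta_{k_0}^{n+1}$ is an argument of $Z$
modulo $\pi$.

\subsection{Existing estimates}

\noindent{\bf The quasi-stationary approximation.}
A filter acts on a slowly modulated wave almost as it acts on the pure tone
with the same instantaneous frequency. This principle goes back to Carson
and Fry \cite{CF37} and van der Pol \cite{VdP46}, and error bounds were
given by Bovik, Maragos and Quatieri \cite{BMQ93}. Weiner and Leon
\cite{WL65} wrote the response exactly as a quasi-stationary term plus a
correction. Our formula (\ref{identity}) is of this kind, and we claim no
priority for it as an identity. Our contribution is to match its remainder
with the scale separation conditions.

\vspace{3mm}
\noindent{\bf Estimates by Taylor expansion.}
The usual rigorous argument freezes the amplitude and the frequency at the
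center of the window and bounds the error in absolute value under the
integral. It appears in \cite[Estimate 3.5]{DLW11} and
\cite[Lemma 6.1]{HS}, and it is still used in recent work such as
\cite{CJLL20,CNW26}. Since it discards the oscillation of the error, its
bound grows with the frequency of the component. The use of complex
exponentials, which accounts for part of the brevity of our proof, is
standard; see \cite{DLW11,LSH15}.

\vspace{3mm}
\noindent{\bf Later analysis of the nonlinear matching pursuit.}
Hou, Shi and Tavallali \cite{HST14} proved convergence of the iteration for
periodic signals under Fourier sparsity assumptions, which is a different
statement. The result closest to our lemma is due to Liu, Shi and Hou
\cite[Lemma 2.1]{LSH15}. They estimate the wavelet transform of a component
with bounded amplitude uniformly in the scale, and they already use weighted
norms of the kernel and of its first two derivatives. Their constant
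contains $\sup\theta'/\inf\theta'$, whose finiteness they add to the
definition of scale separation. We do not need this assumption.

\section{Error analysis for data with scale separation}

We first recall the class of signals considered in \cite{HS}.

\begin{definition}[Well-separated signal]\label{def}
A signal $f=\sum_{k=1}^K a_k\cos\theta_k$, with real $a_k\in C^1(\R)$ and
$\theta_k\in C^2(\R)$, is well-separated with separation factor $\e>0$ and
frequency ratio $d>1$ if, on $\R$,
\[
\inf\theta_k'>0,\qquad |a_k'|\le\e\,\theta_k',\qquad
|\theta_k''|\le\e\,(\theta_k')^2\qquad(1\le k\le K),
\]
and $\theta_k'\ge d\,\theta_{k-1}'$ for $2\le k\le K$.
\end{definition}

The further condition $\sup|\theta_k''|<\infty$ imposed in \cite{HS} will
not be used.

\begin{theorem}\label{main}
Let $f$ be as in Definition \ref{def}, with $|a_k|\le A_k$ for all $k$ and
$|a_{k_0}|\ge m>0$. Let $\phi$ be real with $(1+s^2)\phi\in L^1(\R)$.
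Assume that $\widehat\phi$ is supported in $[-\Delta,\Delta]$ and equals $1$
on $[-\Delta/2,\Delta/2]$, where $0<\Delta<\frac{d-1}{d+1/2}$. Suppose that
$\ot=\theta_{k_0}^n\in C^2(\R)$ satisfies
\begin{equation}\label{guess}
\left|\frac{\theta_{k_0}'}{\ot'}-1\right|\le\frac\Delta2,\qquad
|\ot''|\le\e\,(\ot')^2\qquad\text{on }\R.
\end{equation}
There is a constant $C$, depending only on $\phi$, with the following
property. If
\[
\eta:=2C\e\sum_{k=1}^K(1+A_k)<m,
\]
then $a$ and $b$ have no common zero, and for a continuous branch of the
arctangent in (\ref{update}),
\begin{equation}\label{conclusion}
\big|\theta_{k_0}^{n+1}(t)-\theta_{k_0}(t)\big|\le\arcsin\frac{\eta}{m}
=O(\e),\qquad t\in\R.
\end{equation}
\end{theorem}

The proof rests on one lemma. For a complex function $\psi\in C^2(\R)$, put
\[
\Psi=|\psi|+|\psi'|+|\psi''|,\qquad
C_\psi=4\int_\R(|r|+r^2)\,\Psi(r)\,dr .
\]

\begin{lemma}\label{lemma}
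Let $u=\rho e^{i\theta}$, where $\rho\in C^1(\R)$ and $\theta\in C^2(\R)$
are real, and let $\omega=\theta'$. Suppose that $C_\psi<\infty$ and
\begin{equation}\label{slow}
|\rho|\le A,\qquad |\rho'|\le\e|\omega|,\qquad
|\omega'|\le\e\,(|\omega|+\omega^2).
\end{equation}
Then
\[
\left|\int_\R\big(u(r)-u(0)e^{i\omega(0)r}\big)\psi(r)\,dr\right|
\le C_\psi(1+A)\,\e .
\]
\end{lemma}

\begin{proof}
The assumptions are invariant under $r\mapsto-r$, so we treat $r\ge0$.
Continue $u$ beyond a point $s\ge0$ by its tangent tone, and let
\[
T(s)=\int_s^\infty\rho(s)\,e^{i\theta(s)+i\omega(s)(r-s)}\,\psi(r)\,dr .
\]
Since $(1+|r|)\psi\in L^1$, we may differentiate under the integral. The two
terms $\pm i\omega(s)$ from the exponent cancel, and we get
\begin{equation}\label{identity}
u(s)\psi(s)+T'(s)=e^{i\theta}\big(\rho'\,L[g]+i\rho\,\omega'\,L[xg]\big),
\qquad L[h]=\int_0^\infty e^{i\omega x}h(x)\,dx .
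\end{equation}
Here $g(x)=\psi(s+x)$, and $\rho,\theta,\omega$ and their derivatives are
evaluated at $s$.

Let $\|\cdot\|$ be the norm of $L^1(0,\infty)$. For $h,h'\in L^1$,
integration by parts gives $i\omega L[h]=-h(0)-L[h']$, and
$|h(0)|\le\|h'\|$. As $xg$ vanishes at $x=0$, it follows that
\[
|\omega L[g]|\le2\|g'\|,\qquad |\omega L[xg]|\le\|(xg)'\|,\qquad
|\omega^2L[xg]|\le2\|(xg)''\| .
\]
These absorb all the powers of $\omega$ in (\ref{slow}), so that
\begin{align*}
|u(s)\psi(s)+T'(s)|
&\le\e\,\big(2\|g'\|+A\|g+xg'\|+2A\|2g'+xg''\|\big)\\
&\le4\e(1+A)\int_s^\infty(1+r)\Psi(r)\,dr .
\end{align*}
We integrate over $s\ge0$. Since $|T(s)|\le A\int_s^\infty|\psi|\to0$, this
gives
\[
\left|\int_0^\infty u\psi\,dr-T(0)\right|
\le4\e(1+A)\int_0^\infty(r+r^2)\Psi(r)\,dr .
\]
Adding the same bound for $r\le0$ proves the lemma.
\end{proof}

\begin{proof}\textbf{of Theorem \ref{main}}:
Let $\psi(s)=e^{-is}\phi(s)$. Since $\widehat\psi$ has compact support,
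$\psi=\psi*\chi$ for a Schwartz function $\chi$ with $\widehat\chi=1$ on
that support. Hence every derivative $\psi^{(j)}=\psi*\chi^{(j)}$ is
integrable against $1+s^2$. We take $C=C_\psi<\infty$.

By (\ref{guess}), $\inf\ot'>0$. Fix $t$, and use $s=\ot(\tau)-\ot(t)$ as the
coordinate on $\R$. Then (\ref{ab}) and (\ref{Z}) read
\[
Z(t)=\sum_{k,\pm}\int_\R a_ke^{\pm i\theta_k}\,\psi(s)\,ds .
\]
In this coordinate the frequencies are $\pm\omega_k$, where
$\omega_k=\theta_k'/\ot'$ and primes still denote time derivatives. By the
chain rule,
\[
\frac{da_k}{ds}=\frac{a_k'}{\theta_k'}\,\omega_k,\qquad
\frac{d\omega_k}{ds}=\frac{\theta_k''}{(\theta_k')^2}\,\omega_k^2
-\frac{\ot''}{(\ot')^2}\,\omega_k ,
\]
so every term satisfies (\ref{slow}). Since
$\int e^{i\omega s}\psi(s)\,ds=\widehat\phi(1-\omega)$, Lemma \ref{lemma}
yields
\begin{equation}\label{tones}
\Big|Z(t)-\sum_{k,\pm}\widehat\phi\big(1\mp\omega_k(t)\big)\,
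a_k(t)e^{\pm i\theta_k(t)}\Big|\le\eta .
\end{equation}

By (\ref{guess}), $\widehat\phi(1-\omega_{k_0})=1$. All the other
coefficients vanish. Indeed, $1+\omega_k>1>\Delta$, and
$\Delta(1+d/2)<\Delta(d+1/2)<d-1$ gives
\[
\omega_k\le\frac{1+\Delta/2}{d}<1-\Delta\quad(k<k_0),\qquad
\omega_k\ge d\Big(1-\frac\Delta2\Big)>1+\Delta\quad(k>k_0).
\]
Thus $Z=a_{k_0}e^{i\theta_{k_0}}(1+\zeta)$ with $|\zeta|\le\eta/m<1$, and in
particular $Z\ne0$. The function $\zeta$ is continuous, because $f$ is
bounded and $\phi\in L^1$. So $\theta_{k_0}+\operatorname{Arg}(1+\zeta)$ is
a continuous argument of $Z$ modulo $\pi$, and we take it as
$\theta_{k_0}^{n+1}$. Now (\ref{conclusion}) follows from
$|\operatorname{Arg}(1+\zeta)|\le\arcsin|\zeta|$.
\end{proof}

The following remarks complete the comparison with \cite{HS}. They are not
part of the proof.

\begin{remark}
Any other continuous branch changes $\theta_{k_0}^{n+1}$ by a constant
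multiple of $\pi$. A choice is unavoidable, since adding $\pi$ to $\ot$
changes neither (\ref{guess}) nor $b/a$. The branch used above is
$\ot-\theta_{k_0}-\operatorname{Arg}(1+\zeta)$. It is the principal one
wherever $|\ot-\theta_{k_0}|<\pi/2-\arcsin(\eta/m)$.
\end{remark}

\begin{remark}
When $\omega_k\le R$ for all $k$, the argument of \cite{HS} involves the
amplitudes only at the point $t$. We recover this too, even for unbounded
amplitudes. In this case $|da_k/ds|\le\e R$, so replacing each $a_k$ by the
constant $a_k(t)$ changes $Z(t)$ by at most $2KR\e\int|s\phi(s)|\,ds$. Hence
(\ref{tones}) holds with $\eta$ replaced by
\[
\eta(t)=2C\e\sum_k\big(1+|a_k(t)|\big)+2KR\e\int_\R|s\phi(s)|\,ds .
\]
If $\eta(t)<|a_{k_0}(t)|$, the phase error at $t$ is at most
$\arcsin(\eta(t)/|a_{k_0}(t)|)$ modulo $\pi$.
\end{remark}

\begin{remark}
An estimate for the instantaneous frequency is stated without proof in
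\cite[Remark 6.2]{HS}. The hypotheses are invariant under dilation of time,
so we bound the relative error. Differentiating $Z$ with respect to $\ot$
replaces $\psi$ by $-\psi'$, and
$-\int e^{i\omega s}\psi'(s)\,ds=i\omega\widehat\phi(1-\omega)$. Lemma
\ref{lemma} with this kernel gives
\[
\Big|\frac{dZ}{d\ot}-i\omega_{k_0}a_{k_0}e^{i\theta_{k_0}}\Big|
\le\eta_1:=2C_{\psi'}\,\e\sum_k(1+A_k).
\]
Therefore $|dZ/d\ot-i\omega_{k_0}Z|\le\eta_1+\omega_{k_0}\eta$. Since
$(\theta_{k_0}^{n+1})'=\operatorname{Im}(Z'/Z)$, $|Z|\ge m-\eta$ and
$\omega_{k_0}>1/2$, we obtain
\[
\left|\frac{(\theta_{k_0}^{n+1})'}{\theta_{k_0}'}-1\right|
\le\frac{\eta+2\eta_1}{m-\eta}=O(\e).
\]
\end{remark}

\section{Examples concerning the hypotheses}

In this section we check that Theorem \ref{main} departs from the printed
statement only where it must. In all the examples $\ot(t)=t$.

\vspace{3mm}
\noindent\textbf{Example 1: the inverted ratio.}
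The condition printed in \cite[Theorem 6.1]{HS} is
$|\ot'/\theta_{k_0}'-1|<\Delta/2$, that is,
$\frac{2}{2+\Delta}<\omega_{k_0}<\frac{2}{2-\Delta}$. Condition
(\ref{guess}) allows all these values except those in the interval
\[
1+\frac\Delta2<\omega<\frac{2}{2-\Delta}.
\]
Take any $\Delta\in(0,1)$ and any $\omega$ in this interval. Let
\[
f(t)=\cos\nu t+\cos\omega t,\qquad
1-\Delta<\nu<\frac{(1-\Delta)\,\omega}{1+\Delta/2},\qquad k_0=2 .
\]
Then $d=\omega/\nu>\frac{1+\Delta/2}{1-\Delta}$, which is equivalent to
$\Delta<\frac{d-1}{d+1/2}$. So the printed hypotheses hold for every
$\e>0$. Choose an admissible filter with $\widehat\phi$ smooth, even and
positive on $(-\Delta,\Delta)$. Both $\nu$ and $\omega$ lie in
$(1-\Delta,1+\Delta)$, so $Z=pe^{i\nu t}+qe^{i\omega t}$ with $p,q>0$. When
$(\omega-\nu)t=\pi/2$, the phase error is $-\arctan(p/q)$ modulo $\pi$. This
is nonzero and independent of $\e$.

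\vspace{3mm}
\noindent\textbf{Example 2: the amplitudes.}
Let $\Delta=1/2$, $d=2.8$, $k_0=1$ and $\e\le1/10$. The two signals
\begin{align*}
\e\cos t+\e(2+\sin2t)\cos3t
&=\e\big(\cos t-\tfrac12\sin t+2\cos3t+\tfrac12\sin5t\big),\\
\cos t+\e^{-1}\cos(3t+\e\cos2t)
&=\cos t-\tfrac12\sin t+\e^{-1}\cos3t-\tfrac12\sin5t+O(\e)
\end{align*}
are well-separated, and the guess $\ot$ is exact. For the first,
$b/a=-1/2$. For the second, $b/a=-1/2+O(\e)$. In both cases the phase error
tends to $\arctan(1/2)$ modulo $\pi$ as $\e\to0$. The constant in
(\ref{conclusion}) must therefore depend both on a lower bound for
$|a_{k_0}|$ and on the size of the other amplitudes.

\vspace{3mm}
\noindent\textbf{Example 3: unbounded frequency ratio.}
Let $k_0=1$, $a_1=1$, $\theta_1=t$, and
\[
\theta_2'=\sqrt{9+\e^2t^2},\qquad a_2=1+\e\sin\theta_2 .
\]
This signal satisfies all the assumptions of \cite{HS} with $d=3$, including
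$\sup|\theta_2''|<\infty$. But $\sup|a_2'|=\infty$, so the bound in
\cite[Lemma 6.1]{HS} is infinite. Lemma 2.1 of \cite{LSH15} does not apply
either, since $\theta_2'$ is unbounded. For small $\e$, Theorem \ref{main}
bounds the error by $\arcsin\big(2C\e(4+\e)\big)$ on the whole line.

\section{Conclusion}

We have derived the one-step error estimate of Hou and Shi from a single
identity, obtained by moving the point at which a component is replaced by
its tangent tone. Because the remainder keeps its oscillation, one estimate
serves for the wanted component, the unwanted ones and their conjugates. The
constant depends only on the filter, the number of components and the
amplitude bounds. Like the original theorem, the result concerns one step
from a guess that satisfies (\ref{guess}). It does not address convergence
from a rougher guess.

\end{document}
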